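\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern, dsfont}
\usepackage[round]{natbib}
\usepackage[french, english]{babel}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Var}{var}
\newcommand \one  {\mathds{1}}
\newcommand \Esp  {\mathbb{E}}
\newcommand \Prob {\mathbb{P}}
\newcommand \Rset {\mathbb{R}}
\newcommand \dd   {\mathrm{d}}
\newcommand \eps  {\varepsilon}
\newcommand \Sn   {\hat{S}_{n}}
\newcommand \SnCV {\hat{S}_{n}^{\rm cv}}
\newcommand \SnTr {\hat{S}_{n}^{\rm tr}}
\newcommand \Slow {\underline{S}}

\begin{document}

\begin{center}
  \Large\textsc{Integration of bounded monotone functions from an
    i.i.d.\ uniform sample: Asymptotics of the minimax error and the
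    cost of unbiasedness}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\selectlanguage{french}

{\bf Résumé.} Nous étudions la précision avec laquelle on peut estimer
l'intégrale d'une fonction croissante de $[0,1]$ dans $[0,1]$ à partir
de ses valeurs en $n$~points indépendants et uniformes. Une fois
repondéré, l'estimateur à variable de contrôle de Basak, Bect et
Vazquez reste sans biais, et sa variance maximale passe de $1/(12n)$ à
$v_n = 1/(2(n+1)(n+2))$. Lorsque $n \to \infty$, l'erreur quadratique
moyenne minimax vaut $v_n - (7\pi^2/3 + o(1))\, n^{-4}$ parmi les
estimateurs sans biais, et $v_n - (10\pi^2/3 + o(1))\, n^{-4}$ parmi
tous les estimateurs. Pour $0 < \delta \le e^{-5/2}$ fixé, la plus
petite longueur d'un intervalle de confiance de longueur fixe et de
niveau $1-\delta$ est équivalente à $\log(1/\delta)/n$.

{\bf Mots-clés.} Fonctions monotones, Monte Carlo, minimaxité au second
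ordre, sommes de Riemann aléatoires, intervalles de confiance

\medskip \selectlanguage{english}

{\bf Abstract.} We study how accurately the integral of a
non-decreasing function from $[0,1]$ to $[0,1]$ can be estimated from
its values at $n$~independent uniform points. After a change of
weights, the control variate estimator of Basak, Bect and Vazquez
remains unbiased, and its maximal variance drops from $1/(12n)$ to
$v_n = 1/(2(n+1)(n+2))$. We prove that, as $n \to \infty$, the minimax
mean-squared error is $v_n - (7\pi^2/3 + o(1))\, n^{-4}$ among unbiased
estimators and $v_n - (10\pi^2/3 + o(1))\, n^{-4}$ among all
estimators. We also prove that, for fixed
$0 < \delta \le e^{-5/2} \approx 0.082$, the smallest length of a
fixed-length confidence interval of level $1-\delta$ is asymptotic to
$\log(1/\delta)/n$.

\bigskip

\section{Introduction}
\label{sec:intro}

Let $F$ be the class of non-decreasing functions from $[0,1]$
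to~$[0,1]$. This article is about the estimation of
$S(f) = \int_0^1 f(x)\, \dd x$, for an unknown $f \in F$, from the
values of~$f$ at independent uniform points $X_1, \ldots, X_n$. Up to
a change of variable, this is the situation of a user who has run a
plain Monte Carlo simulation of a bounded monotone response, such as a
dose-response curve, under a known continuous input distribution. The
sample is given, and only the estimator remains to be chosen.

When the points can be chosen too, \citet{kiefer57} showed that the
optimal deterministic error over~$F$ is $1/(2(n+1))$, and
\citet{novak92} showed that the maximal $L^1$~error of a nonsequential
randomized method is at least $1/(8n)$. \citet{basak22} extended the
latter bound to~$L^p$, obtaining $1/(32n^2)$ for the mean-squared
error, and analyzed two unbiased methods. Stratified sampling has
maximal variance $1/(4n^2)$ at best. For i.i.d.\ uniform points, the
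control variate estimator
\begin{equation}\label{eq:cv}
  \SnCV(f) \;=\; \frac12 + \frac1n \sum_{i=1}^n \bigl( f(X_i) - X_i \bigr)
\end{equation}
has maximal variance $1/(12n)$. For i.i.d.\ sampling, their upper and
lower bounds thus differ by a factor of order~$n$.

It is well known that weights based on the spacings of a random sample
speed up the integration of smooth functions \citep{yakowitz78,
philippe97}. \citet{stehr20} study unbiased rules of this type for
stationary point processes, and \citet{leluc23} give unbiased
nearest-neighbor rules with error bounds for Hölder functions. Closest
to our problem is a result of \citet{goyal11}: a quantizer with
$n$~independent uniform thresholds has mean-squared error
$1/(2(n+2)(n+3))$ on a uniform source. In our terms, this is the Bayes
risk for a unit step function with a uniformly distributed jump.

Sections~\ref{sec:bound} and~\ref{sec:trap} combine these ideas to
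obtain an unbiased estimator with maximal variance
\begin{equation*}
  v_n \;=\; \frac{1}{2(n+1)(n+2)},
\end{equation*}
which is minimax up to one sample point for every $L^p$~error,
$1 \le p < \infty$. Our two main results follow.
Section~\ref{sec:second} determines the minimax mean-squared error up
to~$o(n^{-4})$, with and without the unbiasedness constraint, and shows
that this constraint costs $(\pi^2 + o(1))/n^4$.
Section~\ref{sec:conf} finds the asymptotically shortest fixed-length
confidence intervals at every fixed level of at least
$1 - e^{-5/2} \approx 91.8\%$, by means of a sharp tail inequality for
Riemann sums on Poisson points. Section~\ref{sec:con} compares the
methods and lists open questions. Throughout, optimality refers to
i.i.d.\ sampling.

\section{A lower bound for the maximal error}
\label{sec:bound}

Unless otherwise stated, $X_1, \ldots, X_n$ are independent and uniform
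on~$[0,1]$. An \emph{estimator} is a quantity
$\Sn(f) = \varphi(X_1, f(X_1), \ldots, X_n, f(X_n))$, where $\varphi$ is
any real Borel function. It is \emph{unbiased} if
$\Esp\, \Sn(f) = S(f)$ for all $f \in F$.

The order statistics $X_{(1)} < \cdots < X_{(n)}$ cut $[0,1]$ into
$n+1$ \emph{cells}: $C_0 = [0, X_{(1)}]$,
$C_i = (X_{(i)}, X_{(i+1)}]$ for $0 < i < n$, and $C_n = (X_{(n)}, 1]$.
Their lengths follow the Dirichlet distribution with parameters
$(1, \ldots, 1)$. In particular, each length is distributed as a
variable~$B_n$ with $\Prob(B_n > x) = (1-x)^n$, $0 \le x \le 1$.

For $t \in [0,1]$, let $f_t = \one_{[t,1]}$, so that $S(f_t) = 1-t$.
Given an estimator, write
\begin{equation*}
  \xi(t) \;=\; S(f_t) - \Sn(f_t).
\end{equation*}
The observations of~$f_t$ depend on~$t$ only through the cell that
contains it. There are therefore Borel functions $T_0, \ldots, T_n$ of
the sample such that
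\begin{equation}\label{eq:xi}
  \xi(t) \;=\; T_i - t \qquad \text{for } t \in C_i.
\end{equation}

\begin{theorem}\label{th:lower}
  For every $n \ge 1$, every estimator and every $\eps \in [0, 1/2]$,
  \begin{equation}\label{eq:lower}
    \int_0^1 \Prob\bigl( |\xi(t)| > \eps \bigr)\, \dd t
    \;\ge\; (1 - 2\eps)^{n+1}.
  \end{equation}
  Consequently, for every non-decreasing $\ell: \Rset_+ \to \Rset_+$,
  \begin{equation*}
    \sup_{f \in F}\, \Esp\, \ell\bigl( |\Sn(f) - S(f)| \bigr)
    \;\ge\; \Esp\, \ell\bigl( B_{n+1}/2 \bigr).
  \end{equation*}
\end{theorem}

For $\ell(x) = x^2$, the bound is $v_{n+1}$, the value computed by
\citet{goyal11}.

\begin{proof}
  By~\eqref{eq:xi}, the set of $t \in C_i$ such that $|\xi(t)| > \eps$
  has measure at least $(|C_i| - 2\eps)_+$. The expectation of this
  quantity is $(1-2\eps)^{n+1}/(n+1)$, and summing over the cells
  gives~\eqref{eq:lower}. In other words, if $t$ is uniform and
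  independent of the sample, then $|\xi(t)|$ is stochastically larger
  than~$B_{n+1}/2$. The second claim follows.
\end{proof}

\begin{remark}\label{rem:other}
  Suppose that the points are i.i.d.\ with an arbitrary law~$Q$
  on~$[0,1]$, which may depend on~$n$. The sum
  $\sum_i (|C_i| - 2\eps)_+$ is the measure of the set of
  $s \in [0, 1-2\eps]$ for which $I_s = (s, s+2\eps)$ contains no
  sample point. Since $\int Q(I_s)\, \dd s \le 2\eps$, Jensen's
  inequality shows that, for $\eps \le 1/4$, the left-hand side
  of~\eqref{eq:lower} is at least
  \begin{equation*}
    \int_0^{1-2\eps} \bigl( 1 - Q(I_s) \bigr)^n\, \dd s
    \;\ge\; (1-2\eps) \Bigl( 1 - \frac{2\eps}{1-2\eps} \Bigr)^n.
  \end{equation*}
  For $\eps = z/n$, this tends to $e^{-2z}$, as does the right-hand
  side of~\eqref{eq:lower}. Non-uniform i.i.d.\ sampling therefore
  cannot improve the leading terms $1/(2n^2)$ of
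  Theorem~\ref{th:second} (by Fatou's lemma) and $\log(1/\delta)/n$ of
  Theorem~\ref{th:conf}.
\end{remark}

\section{Control variate with trapezoidal weights}
\label{sec:trap}

Extend the sample periodically by setting $X_{(0)} = X_{(n)} - 1$ and
$X_{(n+1)} = X_{(1)} + 1$. We replace the equal weights
in~\eqref{eq:cv} by those of the trapezoidal rule on the circle:
\begin{equation*}
  \SnTr(f) \;=\; \frac12 + \sum_{i=1}^n w_i \bigl( f(X_{(i)}) - X_{(i)} \bigr),
  \qquad w_i = \frac{X_{(i+1)} - X_{(i-1)}}{2}.
\end{equation*}
This estimator coincides with $\SnCV$ for $n \le 2$.

\begin{theorem}\label{th:trap}
  For every $n \ge 1$, the estimator $\SnTr$ is unbiased. For every
  convex non-decreasing $\ell: \Rset_+ \to \Rset_+$,
  \begin{equation*}
    \max_{f \in F}\, \Esp\, \ell\bigl( |\SnTr(f) - S(f)| \bigr)
    \;=\; \Esp\, \ell\bigl( B_n/2 \bigr),
  \end{equation*}
  and every~$f_t$ attains the maximum. In particular, the maximal
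  variance is~$v_n$.
\end{theorem}

By Theorem~\ref{th:lower}, for each of these losses, no estimator based
on $n-1$ points, biased or not, has a smaller maximal risk
than~$\SnTr$.

The proof uses two lemmas, which serve again in the next section. Let
$\Delta_0 = f(X_{(1)})$, $\Delta_i = f(X_{(i+1)}) - f(X_{(i)})$ for
$0 < i < n$, and $\Delta_n = 1 - f(X_{(n)})$.

\begin{lemma}\label{lem:steps}
  Let $T_0, \ldots, T_n$ be bounded Borel functions of the sample. The
  estimator
  \begin{equation}\label{eq:affine}
    \Sn(f) \;=\; 1 - \sum_{i=0}^n \Delta_i\, T_i
  \end{equation}
  satisfies~\eqref{eq:xi}. It is unbiased if $\Esp\, \xi(t) = 0$ for
  all $t \in [0,1]$. For convex non-decreasing~$\ell$, its maximal risk
  over~$F$ is $\sup_t \Esp\, \ell(|\xi(t)|)$.
\end{lemma}

\begin{proof}
  If $f = f_t$ with $t \in C_i$, then $\Delta_i = 1$ and the other
  increments vanish, which gives~\eqref{eq:xi}. For general $f \in F$,
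  let $\mu$ be the probability measure on $[0,1]$ such that
  $\mu([0,x]) = f(x+)$ for $0 \le x < 1$. Then
  $S(f) = 1 - \int t\, \mu(\dd t)$. Almost surely, the sample avoids
  the discontinuities of~$f$, so that $\Delta_i = \mu(C_i)$ and
  $S(f) - \Sn(f) = \int \xi(t)\, \mu(\dd t)$. The claims follow from
  Fubini's theorem and Jensen's inequality.
\end{proof}

For $0 \le i \le n$, let $D_i$ and $M_i$ be the length and the midpoint
of $[X_{(i)}, X_{(i+1)}]$. Note that this interval extends
beyond~$C_i$ when $i = 0$ or $i = n$. For $t \in C_i$, set
$D(t) = D_i$ and $Y(t) = M_i - t$.

\begin{lemma}\label{lem:law}
  For every $t \in [0,1]$, the pair $(D(t), Y(t))$ is distributed as
  $(D, DW)$, where $D \sim \mathrm{Beta}(2, n-1)$ (with $D = 1$ if
  $n=1$) and $W$ is uniform on $[-1/2, 1/2]$ and independent of~$D$.
  Moreover, $|DW|$ is distributed as~$B_n/2$, and
  \begin{equation}\label{eq:moments}
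    \Esp\, D^k = \frac{(k+1)!\; n!}{(n+k)!}, \qquad
    \Esp\, (DW)^2 = \frac{\Esp\, D^2}{12} = v_n.
  \end{equation}
\end{lemma}

\begin{proof}
  The points $X_i - t$ modulo~$1$ are i.i.d.\ uniform. Let $a$ and $a'$
  be the first and the last of their $n+1$ spacings. Almost surely,
  $D(t) = a + a'$ and $Y(t) = (a - a')/2$. By the standard properties
  of the Dirichlet distribution, $a + a'$ has the stated law, and
  $a/(a+a')$ is uniform on~$[0,1]$ and independent of $a+a'$. Take
  $W = a/(a+a') - 1/2$. Since $2|W|$ is also uniform on~$[0,1]$, the
  variable $2|DW|$ is distributed as~$a$, hence as~$B_n$.
  Formula~\eqref{eq:moments} gives the moments of the beta
  distribution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:trap}]
  We have $w_i = M_i - M_{i-1}$ and, by telescoping,
  $\sum_i w_i X_{(i)} = (X_{(1)} + X_{(n)})/2 = M_n - 1/2$. Summation
  by parts then gives
  \begin{equation*}
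    \SnTr(f) \;=\; 1 - M_n + \sum_{i=1}^n (M_i - M_{i-1})\, f(X_{(i)})
    \;=\; 1 - \sum_{i=0}^n \Delta_i M_i.
  \end{equation*}
  This is~\eqref{eq:affine} with $\xi = Y$, and the two lemmas apply.
\end{proof}

\section{The cost of unbiasedness}
\label{sec:second}

Denote by
\begin{equation*}
  R_n \;=\; \inf_{\Sn}\, \sup_{f \in F}\, \Esp\bigl( \Sn(f) - S(f) \bigr)^2
\end{equation*}
the minimax mean-squared error, and by $V_n$ the same infimum taken
over unbiased estimators only. So far we know that
$v_{n+1} \le R_n \le V_n \le v_n$, which leaves a gap of
order~$n^{-3}$. Both quantities turn out to lie near the upper end,
and they separate at order~$n^{-4}$.

\begin{theorem}\label{th:second}
  For i.i.d.\ uniform points, as $n \to \infty$,
  \begin{equation*}
    V_n \;=\; v_n - \frac{7\pi^2}{3\, n^4} + o(n^{-4}),
    \qquad
    R_n \;=\; v_n - \frac{10\pi^2}{3\, n^4} + o(n^{-4}).
  \end{equation*}
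  In particular, $V_n - R_n \sim \pi^2 / n^4$.
\end{theorem}

The same computations settle, for each~$n$, whether~\eqref{eq:cv} is
optimal for its own sampling scheme.

\begin{proposition}\label{prop:small}
  We have $V_1 = 1/12$, and $V_n < v_n \le 1/(12n)$ for $n \ge 2$.
  Thus, for i.i.d.\ uniform points, $\SnCV$ is minimax among unbiased
  estimators if and only if $n = 1$.
\end{proposition}

The factor $\pi^2$ has the same origin as in the second-order minimax
theory of a bounded normal mean \citep{levit80, bickel81}, from which
we borrow the tangent correction and the squared-sine prior. The lower
bound is modeled on the van Trees inequality \citep[see][]{gill95}.
That inequality does not apply here, because the likelihood is
discontinuous in~$t$, and we integrate by parts on each cell instead.

\begin{proof}[Proof of Theorem~\ref{th:second}]
  We treat both problems at once. Put $c = v_n$ in the unbiased case
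  and $c = 0$ in the unrestricted case, and let
  \begin{equation*}
    H \;=\; \frac{D^2}{12} - c, \qquad \kappa_n \;=\; \Esp\, H^2.
  \end{equation*}
  In both cases $c\, \Esp H = 0$, so that
  $\Esp(H D^2)/12 = \kappa_n$. By~\eqref{eq:moments}, $n^4 \kappa_n$
  tends to $120/144 = 5/6$ in the unrestricted case, and to
  $5/6 - 1/4 = 7/12$ in the unbiased case. We must therefore show that
  the minimax value is $v_n - 4\pi^2 \kappa_n + o(n^{-4})$.

  \medskip\noindent\emph{Upper bound.} Fix a polynomial~$q$. For
  $d \in [0,1]$, the averaging operator
  $r \mapsto \Esp\, r(\,\cdot + dW)$ acts on polynomials as
  $\mathrm{Id} + d^2 N_d$, where
  \begin{equation*}
    N_d\, r \;=\; \sum_{j \ge 1} \frac{d^{2j-2}\, \Esp W^{2j}}{(2j)!}\; r^{(2j)}.
  \end{equation*}
  Since $N_d$ lowers the degree, the sum
  $q_d = \sum_{j \ge 0} (-d^2 N_d)^j q$ is finite. It satisfies
  \begin{equation}\label{eq:deconv}
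    \Esp\, q_d(t + dW) \;=\; q(t),
  \end{equation}
  and $q_d = q + O(d^2)$ uniformly on $[-1/2, 3/2]$. Consider the
  estimator~\eqref{eq:affine} with
  \begin{equation*}
    T_i \;=\; M_i + \Bigl( \frac{D_i^2}{12} - c \Bigr)\, q_{D_i}(M_i).
  \end{equation*}
  By Lemma~\ref{lem:law}, its error $\xi(t)$ is distributed as
  \begin{equation}\label{eq:corrected}
    DW + H\, q_D(t + DW).
  \end{equation}
  By~\eqref{eq:deconv}, the mean of this variable is $q(t)\, \Esp H$.
  The estimator is thus exactly unbiased when $c = v_n$.

  Next, $q_D(t + DW) = q(t) + q'(t)\, DW + O(D^2)$, with a constant
  that depends only on~$q$. Both $\Esp(|H| D^3)$ and $\Esp(H^2 D)$ are
  $O(n^{-5})$ by~\eqref{eq:moments}. Expanding the square
  of~\eqref{eq:corrected}, we obtain, uniformly in $t \in [0,1]$,
  \begin{equation*}
    \Esp\, \xi(t)^2 \;=\; v_n + \kappa_n \bigl( 2 q'(t) + q(t)^2 \bigr) + O(n^{-5}).
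  \end{equation*}
  For $0 < \omega < \pi$, the function
  $q_*(t) = -2\omega \tan(\omega(t - 1/2))$ is smooth on~$[0,1]$ and
  solves $2q_*' + q_*^2 = -4\omega^2$. Polynomials are dense
  in~$C^1([0,1])$, so for each $\eta > 0$ there is a polynomial~$q$
  with $2q' + q^2 \le -4\pi^2 + \eta$ on~$[0,1]$. The upper bound
  follows from Lemma~\ref{lem:steps}.

  \medskip\noindent\emph{Lower bound.} Let $\rho$ be a $C^2$
  probability density on~$[0,1]$, positive on~$(0,1)$, such that $\rho$
  and $\rho'$ vanish at $0$ and~$1$, and such that
  \begin{equation*}
    I_1 = \int_0^1 \frac{(\rho')^2}{\rho} \qquad\text{and}\qquad
    I_2 = \int_0^1 \frac{(\rho'')^2}{\rho}
  \end{equation*}
  are finite. Take any estimator with finite maximal mean-squared
  error, unbiased if $c = v_n$. Define
  \begin{equation*}
    \alpha(t) = \frac{D(t)^2}{8} - \frac{Y(t)^2}{2}, \qquad
    \beta(t) = \frac{Y(t)\, \alpha(t)}{3}, \qquad
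    \Phi = \rho\, \alpha + \rho' \beta.
  \end{equation*}
  Inside each cell, $D(t)$ is constant and $Y' = -1$. Hence
  $\alpha' = Y$, $\beta' = D(t)^2/12 - \alpha$, and
  \begin{equation*}
    \Phi' \;=\; \rho\, Y + \rho'\, \frac{D(t)^2}{12} + \rho'' \beta.
  \end{equation*}
  The function $\Phi$ vanishes at both ends of every cell, because
  $\alpha = \beta = 0$ at the sample points and $\rho = \rho' = 0$ at
  $0$ and~$1$. Since $\xi' = -1$ inside each cell by~\eqref{eq:xi},
  integration by parts gives
  \begin{equation}\label{eq:ibp}
    \int_0^1 \xi\, \Phi' \;=\; \int_0^1 \Phi.
  \end{equation}
  By Lemma~\ref{lem:law}, $\Esp\, \alpha(t) = v_n$ and
  $\Esp\, \beta(t) = 0$, so the right-hand side has expectation~$v_n$.
  Now set
  \begin{equation*}
    Z \;=\; \frac{\Phi' - c\, \rho'}{\rho}
    \;=\; Y + \frac{\rho'}{\rho} \Bigl( \frac{D(t)^2}{12} - c \Bigr)
    + \frac{\rho''}{\rho}\, \beta.
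  \end{equation*}
  In $\int \rho\, \Esp Z^2$, the two cross terms that involve the
  middle summand vanish, because $Y$ and $\beta$ are odd in~$W$. The
  third vanishes because $\Esp(Y(t) \beta(t))$ does not depend on~$t$
  and $\int \rho'' = 0$. Moreover,
  $\Esp\, \beta(t)^2 = \Esp\, D^6 / 30240 \le 1/(6n^6)$. Therefore
  \begin{equation*}
    \int_0^1 \rho\; \Esp Z^2 \;\le\; v_n + I_1 \kappa_n + \frac{I_2}{6n^6}.
  \end{equation*}
  In both cases $c\, \Esp\, \xi(t) = 0$ for all~$t$, so
  \eqref{eq:ibp} yields $\int \rho\, \Esp(\xi Z) = v_n$. (Fubini's
  theorem applies by the Cauchy--Schwarz inequality.) From
  $\xi^2 \ge 2\xi Z - Z^2$ we conclude that
  \begin{equation}\label{eq:vt}
    \sup_t\, \Esp\, \xi(t)^2 \;\ge\; \int_0^1 \rho\; \Esp\, \xi^2
    \;\ge\; v_n - I_1 \kappa_n - \frac{I_2}{6n^6}.
  \end{equation}

  It remains to choose~$\rho$. Let $s(t) = \sin(\pi t)$, let
  $h = s^2/(s + \eta)$ with $\eta > 0$, and take $\rho$ proportional
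  to~$h^2$. This density is smooth and has zeros of order exactly four
  at $0$ and~$1$, so it meets our conditions. As $\eta \to 0$, we have
  $h \to s$ and $h' = s' \cdot s(s+2\eta)/(s+\eta)^2 \to s'$, boundedly
  on~$(0,1)$. Hence $I_1 = 4 \int (h')^2 / \int h^2 \to 4\pi^2$.
  Letting $n \to \infty$ and then $\eta \to 0$ in~\eqref{eq:vt}
  completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
  Let $n \ge 2$ and $c = v_n$, so that
  $\kappa_n = \Var(D^2)/144 > 0$. For $q(t) = -3(t - 1/2)$ we have
  $q_d = q$, and \eqref{eq:corrected} gives
  \begin{equation*}
    \Esp\, \xi(t)^2 \;=\; v_n - 6\kappa_n
    + 9\, \Esp\Bigl[ H^2 \Bigl( (t - \tfrac12)^2 + \frac{D^2}{12} \Bigr) \Bigr]
    \;\le\; v_n - 3\kappa_n.
  \end{equation*}
  Hence $V_n < v_n$. Also, $1/v_n - 12n = 2(n-1)(n-2) \ge 0$.

  For $n = 1$, unbiasedness implies
  $\int_0^t T_1(x)\, \dd x + \int_t^1 T_0(x)\, \dd x = t$ for all~$t$.
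  Thus $T_1 - T_0 = 1$, that is, $\xi(1) = \xi(0)$, almost surely.
  Since $\alpha(0) = \alpha(1) = X_1(1-X_1)/2$, the boundary terms
  cancel when we integrate by parts, and $\int \xi\, Y = \int \alpha$.
  The inequality $\xi^2 \ge 2\xi Y - Y^2$ then gives
  $\int \Esp\, \xi^2 \ge v_1 = 1/12$.
\end{proof}

\section{Confidence intervals}
\label{sec:conf}

For $0 < \delta < 1$, let $L_n(\delta)$ be the infimum of the
lengths~$2\eps$ for which some estimator satisfies
\begin{equation*}
  \sup_{f \in F}\, \Prob\bigl( |\Sn(f) - S(f)| > \eps \bigr) \;\le\; \delta.
\end{equation*}
This loss is not convex, so Lemma~\ref{lem:steps} no longer reduces the
problem to step functions. We use the lower Riemann sum
\begin{equation*}
  \Slow_n(f) \;=\; \sum_{i=1}^n |C_i|\, f(X_{(i)}) \;\le\; S(f),
\end{equation*}
with the convention $\Slow_0 = 0$.

\begin{theorem}\label{th:conf}
  Let $0 < \delta \le e^{-5/2}$. For $n \ge 2$ i.i.d.\ uniform points,
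  \begin{equation*}
    1 - \delta^{1/(n+1)} \;\le\; L_n(\delta) \;\le\;
    x_n := \frac{\log(1/\delta) - \log(1 - n^{-1/2})}{n - \sqrt{n \log n}}.
  \end{equation*}
  More precisely, for every $f \in F$, the interval
  $[\Slow_n(f),\, \Slow_n(f) + x_n]$ contains $S(f)$ with probability
  at least $1-\delta$. In particular,
  $L_n(\delta) \sim \log(1/\delta)/n$ as $n \to \infty$ with
  $\delta$~fixed.
\end{theorem}

The main step is to show that, when the sample size is Poisson, a step
function is exactly the worst case for the tail of the Riemann sum.

\begin{theorem}\label{th:tail}
  Let $X_1, X_2, \ldots$ be i.i.d.\ uniform, and let $N$ be an
  independent Poisson variable with mean~$m$. If $mx \ge 5/2$, then for
  every $f \in F$,
  \begin{equation*}
    \Prob\bigl( S(f) - \Slow_N(f) > x \bigr) \;\le\; e^{-mx}.
  \end{equation*}
  Equality holds for $f = f_0 \equiv 1$ when $x < 1$.
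\end{theorem}

A restriction on $mx$ is necessary: if $f$ is the identity, then
$m\, (S(f) - \Slow_N(f))$ tends to~$1$ in probability as
$m \to \infty$. Jensen's and Markov's inequalities alone give the
bound $e^{1-mx}$, which would lengthen a $95\%$ interval by about one
third.

When $f$ has a few well-separated jumps, the error is close to a
weighted sum of independent exponential variables. Tail comparisons for
such sums are classical \citep{bock87}, but here the terms are
dependent in general. We treat the error as the gain in a game and
construct an excessive function, in the manner of \citet{dubins65}. A
dynamic relaxation is also used by \citet{strack26} to obtain sharp
tail bounds for sums of independent variables.

Set $b = 5/4$, and define the continuous non-increasing function
\begin{equation*}
  \psi(y) \;=\;
  \begin{cases}
    1 & \text{if } y \le b,\\
    e^{-2(y-b)} & \text{if } b \le y \le 2b,\\
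    e^{-y} & \text{if } y \ge 2b.
  \end{cases}
\end{equation*}
For $u \in [0,1)$ and $y \ge b$, let
\begin{equation*}
  \lambda = \frac{u}{1-u}, \qquad
  \gamma = \min\Bigl( 1, \frac{2}{3\lambda} \Bigr), \qquad
  U(y,u) = \exp\bigl( -y + \gamma\, (2b - y)_+ \bigr),
\end{equation*}
with $\gamma = 1$ if $u = 0$. Then $U$ is non-increasing in~$u$, and
$U(y,0) = \psi(y)$.

\begin{lemma}\label{lem:U}
  For all $u \in [0,1)$ and all $y \ge b$ with $y \ne 2b$,
  \begin{equation}\label{eq:U1}
    \psi\Bigl( \frac{y}{1-u} \Bigr) \;\le\; U(y,u) + u\, \partial_y U(y,u).
  \end{equation}
  Moreover, with $J = \int_0^b e^r\, \psi(b + \lambda r)\, \dd r$,
  \begin{equation}\label{eq:U2}
    e^{-b}\, (1 + J) \;\le\; U(b,u).
  \end{equation}
\end{lemma}

\begin{proof}
  Note that $1/(1-u) = 1+\lambda$. For $y > 2b$,
  inequality~\eqref{eq:U1} reads $(1+\lambda)\, e^{-\lambda y} \le 1$,
  which holds since $y \ge 1$. For $b \le y < 2b$, it reads
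  \begin{equation*}
    (1+\lambda) \exp\Bigl( -\lambda y + \bigl( 2b - (1+\lambda) y \bigr)_+
    - \gamma\, (2b - y) \Bigr) \;\le\; 1 - \lambda\gamma.
  \end{equation*}
  The exponent is convex in~$y$, so we need only check the values of
  the left-hand side at $y = 2b$ and at $y = b$. These are
  \begin{equation*}
    G_1 = (1+\lambda)\, e^{-5\lambda/2}, \qquad
    G_2 = (1+\lambda) \exp\Bigl( \tfrac54 \bigl( (1-\lambda)_+ - \lambda - \gamma \bigr) \Bigr).
  \end{equation*}
  If $\lambda \le 2/3$, then $\gamma = 1$ and $G_1 = G_2$. The claim
  becomes $\log\frac{1+\lambda}{1-\lambda} \le \frac52 \lambda$. This
  holds on $[0, 2/3]$ by convexity, because $\log 5 < 5/3$.

  If $\lambda \ge 2/3$, we need $G_1, G_2 \le 1/3$, which has just been
  proved at $\lambda = 2/3$. The function $G_1$ is decreasing. So is
  $G_2$ on $[2/3, 1]$, where
  \begin{equation*}
    (\log G_2)' \;=\; \frac{1}{1+\lambda} - \frac52 + \frac{5}{6\lambda^2}
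    \;\le\; \frac35 - \frac52 + \frac{15}{8} \;<\; 0.
  \end{equation*}
  For $\lambda \ge 1$, we use $1 + \lambda \le 2e^{(\lambda-1)/2}$ and
  $\frac{3\lambda}{4} + \frac{5}{6\lambda} \ge 2\sqrt{5/8} > \frac32$
  to get
  \begin{equation*}
    G_2 \;\le\; 2 \exp\Bigl( -\frac12 - \frac{3\lambda}{4} - \frac{5}{6\lambda} \Bigr)
    \;<\; 2e^{-2} \;<\; \frac13.
  \end{equation*}
  This proves~\eqref{eq:U1}.

  Inequality~\eqref{eq:U2} is equivalent to $1 + J \le e^{b\gamma}$.
  For $\lambda \le 2/3$, it follows from $\psi \le 1$. For
  $2/3 \le \lambda \le 1$, the integrand in~$J$ is
  $e^{(1-2\lambda) r} \le 1$, so that
  $1 + J \le 9/4 < e^{5/6} \le e^{b\gamma}$. For $\lambda \ge 1$, put
  $\theta = 1/\lambda$ and write
  \begin{equation*}
    \frac{J}{\theta} \;=\; \int_0^b e^{\theta z}\, e^{-2z}\, \dd z
    + \int_b^{b\lambda} e^{\theta z}\, e^{-b-z}\, \dd z.
  \end{equation*}
  Bound $e^{\theta z}$ by $1 - \theta + \theta e^z$ in the first
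  integral and by $e^b$ in the second. Since $e^{-b} < 1/3$, this gives
  \begin{equation*}
    \frac{J}{\theta} \;\le\; \frac{1-\theta}{2} + \theta\, (1 - e^{-b}) + e^{-b}
    \;\le\; \frac56 + \frac{\theta}{6}.
  \end{equation*}
  Hence $1 + J \le 1 + \frac56 \theta + \frac16 \theta^2
  \le e^{5\theta/6} = e^{b\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tail}]
  Let $\mathcal{G}$ be the class of non-decreasing right-continuous
  functions $g: \Rset_+ \to [0,1)$ that take finitely many values. Let
  $\tau_1 < \tau_2 < \cdots$ be a Poisson process of rate~$1$
  on~$\Rset_+$. Put $A_0(g) = 0$ and, for $k \ge 1$,
  \begin{equation*}
    A_k(g) \;=\; \int_0^{\tau_1} g(s)\, \dd s
    + \sum_{i=1}^{k-1} \int_{\tau_i}^{\tau_{i+1}} \bigl( g(s) - g(\tau_i) \bigr)\, \dd s.
  \end{equation*}
  We prove by induction on~$k$ that
  \begin{equation}\label{eq:induct}
    \Prob\bigl( A_k(g) > z \bigr) \;\le\; \psi(z)
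    \qquad \text{for all } g \in \mathcal{G} \text{ and } z \in \Rset.
  \end{equation}
  This is clear if $k = 0$ or $z \le b$. Assume that it holds for~$k$,
  and fix $g \in \mathcal{G}$ and $z > b$. Given $\tau_1 = s$, the
  variable $A_{k+1}(g)$ is distributed as
  $\int_0^s g + (1 - g(s))\, A_k(g_s)$, where
  $g_s(r) = (g(s+r) - g(s))/(1 - g(s))$ defines an element
  of~$\mathcal{G}$. Therefore
  \begin{equation}\label{eq:renewal}
    \Prob\bigl( A_{k+1}(g) > z \bigr) \;\le\; \int_0^\infty e^{-s} K(s)\, \dd s,
  \end{equation}
  where
  \begin{equation*}
    K(s) = \psi\Bigl( \frac{y(s)}{1 - g(s)} \Bigr), \qquad
    y(s) = z - \int_0^s g.
  \end{equation*}

  Let $\sigma \in (0, \infty]$ be the first time at which $y$
  reaches~$b$, and put $\Lambda(s) = e^{-s}\, U(y(s), g(s))$ for finite
  $s \le \sigma$. On an interval where $g$ is equal to a constant~$u$,
  the function $\Lambda$ is continuous, and \eqref{eq:U1} gives
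  \begin{equation*}
    \Lambda'(s) \;=\; -e^{-s}\, (U + u\, \partial_y U) \;\le\; -e^{-s} K(s),
  \end{equation*}
  except possibly at one point. (If $u = 0$, then $y$ is constant and
  $\Lambda' = -e^{-s} K$ directly.) At a jump of~$g$, the function
  $\Lambda$ cannot increase. Hence, for all finite $s \le \sigma$,
  \begin{equation}\label{eq:phase1}
    \int_0^s e^{-r} K(r)\, \dd r + \Lambda(s) \;\le\; \Lambda(0) \;\le\; \psi(z).
  \end{equation}
  If $\sigma = \infty$, this bounds~\eqref{eq:renewal} by~$\psi(z)$.

  If $\sigma < \infty$, let $u = g(\sigma)$ and $\lambda = u/(1-u)$.
  For $0 \le r \le b$, write $u' = g(\sigma + r) \ge u$. Since $g$ is
  non-decreasing,
  \begin{equation*}
    \frac{y(\sigma + r)}{1 - u'} \;\ge\; \frac{b - r u'}{1 - u'}
    \;=\; b + \frac{u'}{1-u'}\, (b - r) \;\ge\; b + \lambda\, (b - r).
  \end{equation*}
  Bounding $K(\sigma + r)$ by~$1$ for $r > b$ and using~\eqref{eq:U2},
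  we find
  \begin{align*}
    \int_\sigma^\infty e^{-s} K(s)\, \dd s
    & \;\le\; e^{-\sigma} \Bigl( \int_0^b e^{-r}\,
      \psi\bigl( b + \lambda (b-r) \bigr)\, \dd r + e^{-b} \Bigr) \\
    & \;=\; e^{-\sigma} e^{-b}\, (1 + J) \;\le\; \Lambda(\sigma).
  \end{align*}
  Together with~\eqref{eq:phase1} at $s = \sigma$, this again
  bounds~\eqref{eq:renewal} by~$\psi(z)$, and \eqref{eq:induct} is
  proved.

  Now let $f \in F$ be right-continuous with finitely many values, all
  smaller than~$1$, and put $g(s) = f(\min(s/m, 1))$. We may take the
  sample to consist of those $\tau_i/m$ that lie in~$[0,1]$. Then
  $m\, (S(f) - \Slow_N(f))$ is at most the increasing limit
  of~$A_k(g)$. By~\eqref{eq:induct}, the probability in the theorem is
  at most $\psi(mx)$, which equals~$e^{-mx}$ because $mx \ge 2b$.

  For general $f \in F$, apply this to $\lfloor jf \rfloor/(j+1)$,
  modified at its jumps to be right-continuous. This function is within
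  $2/(j+1)$ of~$f$ outside a finite set. Its error therefore converges
  almost surely to that of~$f$ as $j \to \infty$, and Fatou's lemma
  gives the bound. Finally, for $f \equiv 1$ and $x < 1$, the error
  exceeds~$x$ exactly when $[0,x]$ contains no sample point, an event
  of probability~$e^{-mx}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:conf}]
  The lower bound follows from~\eqref{eq:lower}. For the upper bound,
  take $m = n(1-a)$ in Theorem~\ref{th:tail}, with
  $a = \sqrt{(\log n)/n} < 1$. Chernoff's inequality gives
  \begin{equation*}
    \Prob(N > n) \;\le\; e^{n-m} (m/n)^n \;\le\; e^{-na^2/2} \;=\; n^{-1/2}.
  \end{equation*}
  Adding a point cannot decrease a lower Riemann sum, and
  $m x_n \ge \log(1/\delta) \ge 5/2$. Consequently,
  \begin{align*}
    (1 - n^{-1/2})\; \Prob\bigl( S(f) - \Slow_n(f) > x_n \bigr)
    & \;\le\; \Prob\bigl( S(f) - \Slow_N(f) > x_n \bigr) \\
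    & \;\le\; e^{-m x_n} \;=\; (1 - n^{-1/2})\, \delta.
  \end{align*}
  Since $\Slow_n(f) \le S(f)$, the interval has the stated coverage,
  and its midpoint is the required estimator.
\end{proof}

\section{Discussion}
\label{sec:con}

On the same i.i.d.\ uniform sample, and without any bias, the
trapezoidal weights divide the maximal variance of the control variate
method by $(n+1)(n+2)/(6n)$, which is about~$17$ for $n = 100$. Little
remains to be gained after that. By Theorem~\ref{th:second}, the best
further relative reduction is asymptotic to $14\pi^2/(3n^2)$ for
unbiased estimators, and to $20\pi^2/(3n^2)$ for arbitrary ones.

This changes the comparison with stratification. In \citet{basak22},
the ratio between the maximal variances of the i.i.d.\ and stratified
methods is~$n/3$. With $\SnTr$ in place of~$\SnCV$, the ratio is
$2n^2/((n+1)(n+2))$. It is below~$1$ for $n \le 3$ and increases
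to~$2$. By Remark~\ref{rem:other}, no i.i.d.\ scheme can lower this
limit. Our results do not address optimality among all nonsequential
sampling schemes.

Three questions about confidence intervals remain open. The threshold
$5/2$ was chosen to keep Lemma~\ref{lem:U} simple, and we do not know
whether $L_n(\delta) \sim \log(1/\delta)/n$ for every
$\delta \in (0,1)$. We do not know whether Theorem~\ref{th:tail} has an
exact analogue for a fixed sample size, with $(1-x)^n$ in place
of~$e^{-mx}$. Finally, the midpoint of our interval is biased, and it
would be useful to know whether intervals centered at~$\SnTr$ achieve
the same asymptotic length.

\begin{thebibliography}{99}

\bibitem[Kiefer(1957)]{kiefer57}
J.~Kiefer. Optimum sequential search and approximation methods under
minimum regularity assumptions. \emph{J. Soc. Indust. Appl. Math.},
5:105--136, 1957.

\bibitem[Novak(1992)]{novak92}
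E.~Novak. Quadrature formulas for monotone functions. \emph{Proc. Amer.
Math. Soc.}, 115:59--68, 1992.

\bibitem[Basak et~al.(2022)]{basak22}
S.~Basak, J.~Bect, and E.~Vazquez. Integration of bounded monotone
functions: Revisiting the nonsequential case, with a focus on unbiased
Monte Carlo (randomized) methods. arXiv:2203.00423, 2022.

\bibitem[Yakowitz et~al.(1978)]{yakowitz78}
S.~Yakowitz, J.~E. Krimmel, and F.~Szidarovszky. Weighted Monte Carlo
integration. \emph{SIAM J. Numer. Anal.}, 15:1289--1300, 1978.

\bibitem[Philippe(1997)]{philippe97}
A.~Philippe. Processing simulation output by Riemann sums. \emph{J.
Stat. Comput. Simul.}, 59:295--314, 1997.

\bibitem[Stehr and Kiderlen(2020)]{stehr20}
M.~Stehr and M.~Kiderlen. Asymptotic variance of Newton--Cotes
quadratures based on randomized sampling points. \emph{Adv. Appl.
Probab.}, 52:1284--1307, 2020.

\bibitem[Leluc et~al.(2023)]{leluc23}
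R.~Leluc, F.~Portier, J.~Segers, and A.~Zhuman. Speeding up Monte Carlo
integration: Control neighbors for optimal convergence.
arXiv:2305.06151, 2023.

\bibitem[Goyal(2011)]{goyal11}
V.~K. Goyal. Scalar quantization with random thresholds.
arXiv:1105.2062, 2011.

\bibitem[Levit(1980)]{levit80}
B.~Ya. Levit. On asymptotic minimax estimates of the second order.
\emph{Theory Probab. Appl.}, 25:552--568, 1980.

\bibitem[Bickel(1981)]{bickel81}
P.~J. Bickel. Minimax estimation of the mean of a normal distribution
when the parameter space is restricted. \emph{Ann. Statist.},
9:1301--1309, 1981.

\bibitem[Gill and Levit(1995)]{gill95}
R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a
Bayesian Cramér--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.

\bibitem[Bock et~al.(1987)]{bock87}
M.~E. Bock, P.~Diaconis, F.~W. Huffer, and M.~D. Perlman. Inequalities
for linear combinations of gamma random variables. \emph{Canad. J.
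Statist.}, 15:387--395, 1987.

\bibitem[Dubins and Savage(1965)]{dubins65}
L.~E. Dubins and L.~J. Savage. \emph{How to Gamble If You Must:
Inequalities for Stochastic Processes}. McGraw-Hill, 1965.

\bibitem[Strack and Westermann(2026)]{strack26}
P.~Strack and J.~M. Westermann. Sharp tail bounds beyond twice the
mean. arXiv:2608.06317, 2026.

\end{thebibliography}

\end{document}
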